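\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\title{Two agents can break the mean field limit in the relative consumption-investment game with jump risk and common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines all deterministic limits of exact open-loop Nash equilibria with finite payoffs in the $N$-agent consumption--investment game of Jiang, Li, Wei and Zheng. In their model, portfolio proportions are bounded, the CRRA exponents lie in $[\underline\gamma,\overline\gamma]\subset(0,1)$, and the type distribution converges to a single type with exponent $\gamma$ and competition weight $\theta$. We assume $\theta>0$. If $\overline\gamma<1-\gamma(1-\theta)$, the only deterministic limit is the mean field equilibrium. Otherwise the deterministic limits form an explicit infinite-dimensional family: investment is that of the mean field equilibrium, while consumption is distorted by an additional nonincreasing discount factor. Strictly above the threshold, every member of the family is attained by $N-2$ identical agents and two identical outliers.
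\end{abstract}

\section{Introduction and main results}

We work in the market of Jiang, Li, Wei and Zheng \cite{JLWZ}, with $N\ge2$ agents and horizon $T>0$. A filtration $\mathbb G=(\mathcal G_t)$ satisfying the usual conditions carries independent Brownian motions $W^0,\dots,W^N$ and compensated Poisson processes $M^1,\dots,M^N$ with intensities $\lambda_i$. Agent $i$ holds a proportion $\pi^i$ of her wealth in her own stock and consumes at the rate $c^i$ per unit of wealth, so that
\[
\frac{dX^i_t}{X^i_{t-}}=\pi^i_t\bigl(b_i\,dt+\sigma_i\,dW^i_t+\sigma^0_i\,dW^0_t-dM^i_t\bigr)-c^i_t\,dt,\qquad X_0^i=x_0^i .
\]
Fix an interval $I=[D_0,\pi_+]$ with $D_0<\pi_+$ and $\pi_+\in(0,1)$.

\begin{definition}[Admissible controls]
A pair $(\pi^i,c^i)$ is admissible if $\pi^i$ is predictable with values in $I$, and $c^i$ is progressively measurable and strictly positive with $\int_0^Tc^i_t\,dt<\infty$ a.s.
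\end{definition}

With a bar denoting the geometric mean over the agents, the payoff of agent $i$ is
\[
J_i=\frac1{\gamma_i}\,\E\Bigl[\int_0^T\bigl(c^i_tX^i_t(\bar c_t\bar X_t)^{-\theta_i}\bigr)^{\gamma_i}dt+\varepsilon_i\bigl(X^i_T\bar X_T^{-\theta_i}\bigr)^{\gamma_i}\Bigr].
\]

\begin{definition}[Nash equilibrium]
An admissible profile is a Nash equilibrium if all its payoffs are finite and no agent can increase her payoff by choosing another admissible pair, the control processes of the others being held fixed.
\end{definition}

The next assumption is in force throughout. It is \cite[Assumption 1.4]{JLWZ}, together with $\theta>0$.

\begin{assumption}\label{A}
The types $\xi^i=(x_0^i,\lambda_i,b_i,\sigma_i,\sigma_i^0,\varepsilon_i,\gamma_i,\theta_i)$ lie in $\mathcal O=\mathcal O_0\times[\underline\gamma,\overline\gamma]\times[0,1]$, where $\mathcal O_0\subset(0,\infty)^6$ is compact and $0<\underline\gamma<\overline\gamma<1$. Moreover, $\frac1N\sum_{i\le N}\delta_{\xi^i}$ converges weakly to $\delta_\xi$, where $\xi=(x_0,\lambda,b,\sigma,\sigma^0,\varepsilon,\gamma,\theta)\in\mathcal O$ and $\theta>0$.
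\end{assumption}

Put $h=1-\gamma$, $g=\theta\gamma$ and
\[
\kappa=h+g=1-\gamma(1-\theta).
\]
With $\mu(x)=(b+\lambda)x-\frac12(\sigma^2+(\sigma^0)^2)x^2$, define
\begin{align*}
r(x,z)&=\gamma\mu(x)+\tfrac12\gamma^2\sigma^2x^2+\lambda\bigl((1-x)^\gamma-1\bigr)-g\bigl(\mu(z)+\lambda\ln(1-z)\bigr)+\tfrac12(\sigma^0)^2(\gamma x-gz)^2,\\
\Psi(z)&=\gamma^{-1}\partial_xr(x,z)|_{x=z}=b+\lambda-\lambda(1-z)^{\gamma-1}-\bigl(h\sigma^2+\kappa(\sigma^0)^2\bigr)z .
\end{align*}
The function $\Psi$ is strictly decreasing and has a root $\pi^*\in(0,1)$. As in \cite{JLWZ}, the interval $I$ is taken to contain $\pi^*$. Set $\beta=r(\pi^*,\pi^*)/\kappa$. Let $\mathcal D$ be the set of integrable nonincreasing functions $f:(0,T]\to(0,\infty)$, and for $f\in\mathcal D$ let
\begin{equation}\label{cf}
c^f_t=\frac{f(t)e^{\beta t}}{\int_t^Tf(s)e^{\beta s}\,ds+\varepsilon^{1/\kappa}f(T)e^{\beta T}} .
\end{equation}
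Write $c^*$ for the case $f\equiv1$. Then $(\pi^*,c^*)$ is the mean field equilibrium (MFE) of \cite[Theorem 1.6]{JLWZ}; the constant $\rho$ used there equals $\pi^*\Psi(\pi^*)-r(\pi^*,\pi^*)=-\kappa\beta$. By \cite[Theorem 1.7]{JLWZ}, this MFE yields approximate Nash equilibria for large $N$. We ask whether the converse holds, that is, whether the MFE describes the exact equilibria of large games.

\begin{definition}[Deterministic Nash limit]
A deterministic admissible pair $(\pi,c)$, defined up to null sets, is a deterministic Nash limit if there are a type sequence satisfying Assumption \ref{A} with the given $\mathcal O$ and $\xi$, and Nash equilibria $(\pi^{N,i},c^{N,i})_{i\le N}$ for all large $N$, such that
\begin{equation}\label{conv}
\frac1N\sum_{i=1}^N\E\Bigl[1\wedge\int_0^T\bigl(|\pi^{N,i}_t-\pi_t|+|c^{N,i}_t-c_t|\bigr)dt\Bigr]\longrightarrow0 .
\end{equation}
\end{definition}

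The model descends from the investment game of Lacker and Zariphopoulou \cite{LZ}, to which Bo, Wang and Yu \cite{BWY} added jumps. Lacker and Soret \cite{LS} introduced relative consumption. They found the unique $N$-agent equilibrium with constant investment and continuous deterministic consumption, and identified its limit as an MFE. Fu \cite{Fu} proved uniqueness of this MFE among bounded strategies. Convergence of explicit equilibria has since been proved for Epstein--Zin utility by Dianetti, Riedel and Stanca \cite{DRS}, and for exponential utility under model uncertainty by Du, Liang and Wu \cite{DLW}. These convergence results follow one selected equilibrium for each $N$.

General theorems identifying limits of open-loop equilibria as mean field equilibria, possibly in a weak sense, are due to Lacker \cite{Lacker} and, for interaction through controls, to Djete \cite{Djete}. Quantitative results are given in \cite{LT,JM}. Their regularity assumptions do not cover the singular geometric averages used here. Limits that are not mean field equilibria were constructed by Cardaliaguet and Rainer \cite{CR} and by Doncel, Gast and Gaujal \cite{DGG}. Those examples rely on punishing a deviating player, which open-loop controls cannot do.

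We show that in the present game two agents can move the whole population away from the MFE, and we determine exactly which deterministic limits can occur. Our main results are the following.

\begin{thm}\label{T1}
Let $\theta>0$ and $\overline\gamma\ge\kappa$. Let $\xi^1=\xi^2$ be obtained from $\xi$ by replacing $(\gamma,\theta)$ with $(\overline\gamma,1)$. For $i\ge3$, let $\xi^i=\xi$ if $\overline\gamma>\kappa$; if $\overline\gamma=\kappa$, obtain $\xi^i$ from $\xi$ by replacing $\theta$ with $\theta(1-i^{-1/2})$. Then Assumption \ref{A} holds, and for every $f\in\mathcal D$ there are Nash equilibria, for all large $N$, that converge to $(\pi^*,c^f)$ in the sense of \eqref{conv}. They satisfy $\E\int_0^T(c^{N,i}_t)^m\,dt<\infty$ for every $N$, $i$ and $m\ge1$.
\end{thm}

\begin{thm}\label{T2}
Under Assumption \ref{A}, the set of deterministic Nash limits is
\[
\{(\pi^*,c^*)\}\quad\text{if }\overline\gamma<\kappa,\qquad\qquad\{(\pi^*,c^f):f\in\mathcal D\}\quad\text{if }\overline\gamma\ge\kappa .
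\]
\end{thm}

\begin{rmk}
Suppose that the population plays $(\pi^*,c^f)$. A representative agent who imitates it has an expected marginal utility proportional to $f(t)^{-\kappa}$ for initial wealth set aside for date $t$. Thus she behaves as if she discounted utility by $f^\kappa$, and the pair is not an MFE unless $f$ is constant. Every deterministic Nash limit satisfies $c\ge c^*$, but there is no upper bound when $\overline\gamma\ge\kappa$. With $f=1+n1_{(0,t_0)}$ and $n$ large, the population retains an arbitrarily small fraction of its wealth at any prescribed date $t_0\in(0,T)$. For the benchmark values $\gamma=0.4$ and $\theta=0.7$ of \cite{JLWZ}, the threshold is $\kappa=0.88$. Random limits are not classified here.
\end{rmk}

The equilibria of Theorem \ref{T1} are sustained by rare events in which the two outliers take turns consuming almost nothing. The construction uses several known ideas: the martingale optimality principle \cite{HIM}, the description of equilibria by systems of backward SDEs (BSDEs) \cite{ET,FdR,Fu}, coordination on extrinsic noise \cite{CS}, and self-generating sets of continuation values \cite{APS}.

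Section 2 gives necessary conditions for equilibrium and a verification lemma. Section 3 proves Theorem \ref{T1}, and Section 4 proves Theorem \ref{T2}.

\section{Nash equilibria in the N-player game}

We write $\hat u$ for the arithmetic mean of $u\in\mathbb R^N$, $e_k$ for the unit vectors, and $\one=(1,\dots,1)$. The functions $\ln$ and $\exp$ act componentwise. We put $\E_s=\E[\,\cdot\mid\mathcal G_s]$, and $Z_{s,t}=Z_t/Z_s$ for a positive process $Z$. In Sections 2 and 4, constants $K$ do not depend on $N$, on the agent or on the equilibrium. The symbol $\iota$ denotes an independent uniform index in $\{1,\dots,N\}$, so that $\xi^\iota\to\xi$ in probability.

Let $h_i=1-\gamma_i$ and $g_i=\theta_i\gamma_i$, and define the matrix $H$ by $(Hu)_i=h_iu_i+g_i\hat u$. It is invertible: if $y=Hu$, then
\begin{equation}\label{Hinv}
\hat u=\sum_ka_ky_k,\qquad u_i=\frac{y_i-g_i\hat u}{h_i},\qquad\text{where } a_k=\frac{1/h_k}{N+\sum_jg_j/h_j}.
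\end{equation}
Put $a=\sum_ka_k$. Then $\sum_kg_ka_k<1$, and $a\to1/\kappa$ as $N\to\infty$. Put also $p_{ij}=1_{\{i=j\}}-H_{ij}$ and $p_i=p_{ii}=\gamma_i-g_i/N\in(0,1)$.

Write $X^i=x_0^iR^ie^{-A^i}$ with $A^i_t=\int_0^tc^i_s\,ds$, so that $R^i$ depends only on $\pi^i$. Define
\[
C^i=c^ie^{-A^i},\qquad G^i=\prod_j(R^j)^{p_{ij}},\qquad D^i=G^ie^{(HA)_i-A^i},\qquad U^i=(c^i)^{\gamma_i}\bar c^{\,-g_i}D^i .
\]
Up to a positive constant factor, which we drop, $J_i=\E[\int_0^TU^i_t\,dt+\varepsilon_iD^i_T]$. A power of $R^j$ is a stochastic exponential with bounded coefficients times a bounded factor. Hence the inequalities of Doob and H\"older give
\begin{equation}\label{mom}
\E_s\Bigl[\sup_{t\in[s,T]}\prod_j(R^j_{s,t})^{\alpha_j}\Bigr]\le K_n\qquad\text{whenever }\sum_j|\alpha_j|\le n .
\end{equation}

\begin{lem}\label{nec}
Consider a Nash equilibrium. After a modification on a $dt\otimes\mathbb P$-null set, $c$ is c\`adl\`ag, and $\varphi^i=(c^i)^{-h_i}\bar c^{\,-g_i}$ satisfies $\varphi^i_T=\varepsilon_i$ and
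\begin{equation}\label{val}
V^i_s:=\varphi^i_sD^i_s=\E_s\Bigl[\int_s^Tc^i_tV^i_t\,dt+V^i_T\Bigr].
\end{equation}
The process $L^i=e^{A^i}V^i=G^i(C^i)^{-h_i}\bar C^{-g_i}$ is a positive local martingale. If $R'$ is the return process of any admissible portfolio of agent $i$, then $L^i(R'/R^i)^{p_i}$ is a supermartingale.
\end{lem}

\begin{proof}
Let $V^i$ be the c\`adl\`ag version of $\E_s[\int_s^TU^i_t\,dt+\varepsilon_iD_T^i]$, which is strictly positive. Let $k$ be progressively measurable, with $|k|\le1$ and $k=0$ on $\{A^i>n\}$. Replace $c^i$ by $c^i(1+\alpha k)$, where $|\alpha|\le\frac12$. This multiplies $D^i_t$ by $\exp(-\alpha p_i\int_0^tkc^i\,ds)$, and $U^i_t$ by the further factor $(1+\alpha k_t)^{p_i}$. These factors have bounded derivatives in $\alpha$. Differentiating the payoff at $\alpha=0$ gives
\[
\E\int_0^Tk_t(U^i_t-c^i_tV^i_t)\,dt=0 .
\]
Thus $U^i=c^iV^i$ a.e., that is, $\ln(V/D)=-H\ln c$ a.e. We use this identity to redefine $c$ everywhere, which proves \eqref{val}. Since $dL^i=e^{A^i}(dV^i+c^iV^i\,dt)$, the process $L^i$ is a local martingale.

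Let $\Theta=(R'/R^i)^{p_i}$. Agent $i$ may switch to the other portfolio during $(s,t]$, on any event of $\mathcal G_s$. Since this is not profitable,
\[
\E_s\Bigl[\int_s^t\Theta_{s,v}c^i_vV^i_v\,dv+\Theta_{s,t}V^i_t\Bigr]\le V^i_s .
\]
So $\Theta V^i+\int\Theta c^iV^i\,dt$ is a supermartingale. Integrating $e^{A^i}$ against it shows that $\Theta L^i$ is a positive local supermartingale, hence a supermartingale.
\end{proof}

We always use this version of $c$. By \eqref{Hinv},
\begin{equation}\label{prod}
\bar c^{\,-1}=\prod_k(\varphi^k)^{a_k},\qquad\bar C^{-1}=\prod_k(L^k/G^k)^{a_k}.
\end{equation}

\begin{lem}\label{bound}
Let $\eta>0$. In any Nash equilibrium, $g_ia\le1-\eta$ implies $c^i\ge1/K_\eta$ on $[0,T]$ a.s. If $g_ia\le1-\eta$ for all $i$, then also $c^i\le K_\eta$ for all $i$.
\end{lem}

\begin{proof}
Fix $s$. On $[s,T]$ put $\tilde C^k=e^{A^k_s}C^k$ and $\tilde L^k_t=\varphi^k_sL^k_{s,t}$, and let $\nu$ be Lebesgue measure plus a unit mass at $T$. The numbers $\ln c^k_T$ are uniformly bounded by \eqref{Hinv}, and $\int_s^T\tilde C^i_t\,dt\le1$. So the adapted random measure $d\varpi=(\tilde C^i)^{\gamma_i}d\nu$ has mass at most $K$. By \eqref{val} and \eqref{prod},
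\[
\varphi^i_s\le K\,\E_s\int\tilde L^i\tilde C^i\,d\nu=K\,\E_s\int G^i_{s,t}\prod_k\bigl(\tilde L^k_t/G^k_{s,t}\bigr)^{g_ia_k}\,\varpi(dt).
\]
A time change and optional stopping give $\E_s\int\tilde L^k\,d\varpi\le K\varphi^k_s$. Apply H\"older's inequality with the weights $g_ia_k$, and use the remaining weight $1-g_ia\ge\eta$ and \eqref{mom} for the factors $G$. This yields
\[
\varphi^i_s\le K_\eta\prod_k(\varphi^k_s)^{g_ia_k}=K_\eta\,\bar c_s^{\,-g_i},
\]
that is, $(c^i_s)^{-h_i}\le K_\eta$. Next, $H$ has nonnegative entries, so $\varphi^i_s\ge\E_s\tilde L^i_T\ge\varepsilon_i\E_sG^i_{s,T}\ge1/K$. If the lower bound holds for every agent, then $(c^i_s)^{h_i}=\bar c_s^{\,-g_i}/\varphi^i_s\le K_\eta$. Right-continuity gives the bounds for all $s$ simultaneously.
\end{proof}

We turn to sufficient conditions. Let $\mu_j$ be the function $\mu$ for the type $\xi^j$. By It\^o's formula, the drift of $dG^i/G^i_-$ is
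\[
r_i(\pi)=\sum_j\Bigl[p_{ij}\mu_j(\pi^j)+\tfrac12(p_{ij}\sigma_j\pi^j)^2+\lambda_j\bigl((1-\pi^j)^{p_{ij}}-1\bigr)\Bigr]+\tfrac12\Bigl(\sum_jp_{ij}\sigma^0_j\pi^j\Bigr)^2 .
\]
It is concave in $\pi^i$, with derivative $p_i\Psi_i(\pi)$, where
\[
\Psi_i(\pi)=b_i+\lambda_i-\lambda_i(1-\pi^i)^{p_i-1}-\bigl[(1-p_i)\sigma_i^2+h_i(\sigma^0_i)^2\bigr]\pi^i-g_i\sigma_i^0S,\qquad S=\frac1N\sum_j\sigma_j^0\pi^j .
\]

\begin{lem}\label{port}
For each $w\in\mathbb R^N$ there is a unique $\pi=\Pi(w)\in I^N$ with
\begin{equation}\label{VI}
(\Psi_i(\pi)+w_i)(x-\pi^i)\le0\qquad\text{for all }x\in I\text{ and all }i .
\end{equation}
The map $\Pi$ is Lipschitz, and $\Pi_k(w)=\pi_+$ if $w_k\ge K$. Put $\pi^\circ=\Pi(0)$, $(\beta_i)_i=H^{-1}(r_i(\pi^\circ))_i$ and $\ln c^\circ_T=-H^{-1}(\ln\varepsilon_i)_i$. Then $(\pi^{\circ,\iota},\beta_\iota,c_T^{\circ,\iota})\to(\pi^*,\beta,\varepsilon^{-1/\kappa})$ in probability as $N\to\infty$.
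\end{lem}

\begin{proof}
For fixed $S$, the slope of $\Psi_i$ in $\pi^i$ is at most $-h_i\sigma_i^2$. So the $i$th inequality has a unique solution. This solution is Lipschitz and nondecreasing in $w_i-g_i\sigma_i^0S$, and continuous in $(\xi^i,1/N)$. The right side of the equation for $S$ is then nonincreasing in $S$. Hence that equation has a unique root, which is Lipschitz in $w$. The claim about $\Pi_k$ holds because $\Psi_k$ is bounded.

For $w=0$, take a subsequence along which $S$ converges. Then $\pi^{\circ,\iota}$ converges in probability to some $z\in I$ with $\Psi(z)(x-z)\le0$ for all $x\in I$. This forces $z=\pi^*$. Consequently $r_\iota(\pi^\circ)\to r(\pi^*,\pi^*)$. Finally, by \eqref{Hinv}, if $y$ is uniformly bounded and $y_\iota\to y_\infty\in\mathbb R$, then $(H^{-1}y)_\iota\to y_\infty/\kappa$.
\end{proof}

Let $c^{\circ,i}$ solve $(\ln c^{\circ,i})'=c^{\circ,i}+\beta_i$ with the terminal value above. The equation is linear in $1/c^{\circ,i}$ and has a positive continuous solution on $[0,T]$. The pair $(\pi^\circ,c^\circ)$ is the counterpart of the equilibrium of \cite{LS}, and serves as our reference point.

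Let $B$ be the standard Brownian motion proportional to $W^0-\sum_j(\sigma_j^0/\sigma_j)W^j$. It is orthogonal to every $\sigma_jW^j+\sigma_j^0W^0$. We call $\psi\in(0,\infty)^N$ a \emph{state} and attach to it the coordinates
\[
y=\ln\psi,\qquad u=H^{-1}y .
\]
A \emph{solution} is a continuous state-valued semimartingale that satisfies, for some predictable $z$, $\tilde z$ and $k\in\{1,2\}$,
\begin{equation}\label{bsde}
d\psi^i=-\Bigl\{\psi^i\bigl[(H(c-c^\circ))_i+r_i(\pi)-r_i(\pi^\circ)\bigr]+p_{ik}\sigma_k\pi^kz^i\Bigr\}dt+z^i\,dW^k+\tilde z^i\,dB,
\end{equation}
where
\begin{equation}\label{ctrl}
c^j=c^{\circ,j}e^{-u_j},\qquad\pi=\Pi\bigl(\sigma_kz^ke_k/\psi^k\bigr).
\end{equation}
For a solution starting at time $s$, the product rule shows that
\begin{equation}\label{Y}
Y^i_t=\psi^i_t\,G^i_{s,t}\exp\int_s^t\bigl[(H(c_v-c^\circ_v))_i-r_i(\pi^\circ)\bigr]dv
\end{equation}
is a local martingale. We call the solution \emph{regular} if every $Y^i$ is a martingale. By \eqref{mom}, this holds whenever $\psi$ stays in a compact set of states. A state $x$ is \emph{viable at time $s$} if there is a regular solution on $[s,T]$, adapted to the Brownian increments after $s$, with $\psi_s=x$ and $\psi_T=\one$. The constant solution shows that $\one$ is always viable.

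\begin{lem}\label{ver}
If $\psi$ is a regular solution on $[0,T]$ with deterministic initial value and $\psi_T=\one$, then \eqref{ctrl} is a Nash equilibrium.
\end{lem}

\begin{proof}
The controls are admissible because $\psi$ has continuous positive paths. Put $\varphi^\circ=\exp(-H\ln c^\circ)$ and $\varphi^i=\varphi^{\circ,i}\psi^i=(c^i)^{-h_i}\bar c^{\,-g_i}$. Then $\varphi^i_T=\varepsilon_i$ and $(\ln\varphi^{\circ,i})'=-(Hc^\circ)_i-r_i(\pi^\circ)$.

Let agent $i$ deviate to $(\pi',c')$, and let $D'$, $U'$ be the resulting processes. By It\^o's formula, the drift of $\varphi^iD'+\int U'\,dt$ is $\varphi^iD'$ times
\[
\bigl[r_i(\pi',\pi^{-i})-r_i(\pi)+p_iw_i(\pi'-\pi^i)\bigr]+c^i\bigl[(c'/c^i)^{p_i}-1-p_i(c'/c^i-1)\bigr],
\]
where $w=\sigma_kz^ke_k/\psi^k$. Both brackets are nonpositive, by concavity and \eqref{VI}. The process is nonnegative, hence a supermartingale, and the deviation pays at most $\varphi^i_0$.

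Without deviation, $L^i=e^{A^i}\varphi^iD^i=\varphi_0^{\circ,i}Y^i$ is a martingale. The payoff is therefore
\[
\E\Bigl[\int_0^TL^i_tC^i_t\,dt+L^i_Te^{-A^i_T}\Bigr]=\E\Bigl[L^i_T\Bigl(\int_0^TC_t^i\,dt+e^{-A_T^i}\Bigr)\Bigr]=\E L^i_T=\varphi_0^i .\qedhere
\]
\end{proof}

\section{Nash equilibria generated by two outliers}

Until the proof of Theorem \ref{T1}, we fix $N\ge3$ and suppose that
\begin{equation}\label{out}
\xi^1=\xi^2,\qquad g_1a>1,\qquad0<g_ja<1\quad(j\ge3).
\end{equation}
Constants may now depend on the $N$-player game, but not on the starting time or on the large integer $\ell$ used below. For $k\in\{1,2\}$ let
\[
\mathcal K_k(\ell)=\{\psi:|\ln\psi-\ell e_k|_\infty\le1\}.
\]
Our aim is to find viable states in $\mathcal K_1(\ell)$. In such a state the value of agent 1 is huge, while all other values are of order one.

We build solutions from three moves. Each is read \emph{backward in time}, as a map from a terminal state to an initial state. We use the following standard facts \cite[Chapters 4 and 5]{Zhang}. A BSDE system with a bounded Lipschitz driver and a square-integrable terminal value has a unique solution, which depends continuously on the data. If the horizon is $1$, the driver is deterministic and the terminal value is $\Phi(W_1)$, then the martingale integrand is bounded by $K\operatorname{Lip}(\Phi)$. Here $K$ depends only on the dimension and the Lipschitz constant of the driver.

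\paragraph{Waiting.} With $z=\tilde z=0$, equation \eqref{bsde} becomes $u'=c^\circ-c$. Hence, for $s<t$,
\begin{equation}\label{wait}
e^{u_j(s)}=1+\bigl(e^{u_j(t)}-1\bigr)\exp\Bigl(-\int_s^tc^{\circ,j}_v\,dv\Bigr).
\end{equation}

\begin{lem}[Lottery]\label{lot}
There is $\delta_\ell\in(0,e^{-\ell^8}]$ with the following property. Let $x,x'\in[e^{-\ell^7},e^{\ell^7}]^N$ and $q\in[0,1]$. On any interval of length $\delta_\ell$ there is a solution with $z=0$ and $|\ln\psi|_\infty\le\ell^7+1$ that ends at $x$ with probability $q$, and at $x'$ otherwise. Its initial value is
\[
qx+(1-q)x'+\mathsf e(x,x',q),
\]
where $\mathsf e$ is continuous, $|\mathsf e|\le\ell^{-8}$, and $\mathsf e$ is $\ell^{-8}$-Lipschitz in $q$.
\end{lem}

\begin{proof}
On $[s,s+\delta]$, prescribe the terminal value $x$ if $B_{s+\delta}-B_s$ lies below its $q$-quantile, and $x'$ otherwise. For $z=0$ the driver in \eqref{bsde} depends only on $(t,\psi)$. Compose it with the projection onto $\{|\ln\psi|_\infty\le\ell^7+1\}$ to make it bounded and Lipschitz. The solution satisfies $|\psi_t-\E_t\psi_{s+\delta}|\le K_\ell\delta$, so the projection is inactive for small $\delta$. Gronwall's inequality gives $\E|\psi^q_t-\psi^{q'}_t|\le K_\ell|q-q'|$. The error $\mathsf e$ is the expected integral of the driver. So both its size and its Lipschitz constant in $q$ are at most $K_\ell\delta$, and it remains to take $\delta$ small.
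\end{proof}

We say that the lottery is \emph{won} when $x$ is selected, and \emph{lost} otherwise. In the third move the probability of winning depends on the stock of one outlier. This changes the ratio of the two outliers' values.

\begin{lem}[Tilted lottery]\label{tilt}
Let $\{k,l\}=\{1,2\}$, fix $K_0$, and let $\ell$ be large. Suppose that the state $x$ satisfies
\begin{equation}\label{reg}
\ell^8\le x^j\le e^{\ell^7}\ \text{ and }\ u_j\ge-7\ln\ell-K_0\quad\text{for all }j,\qquad u_l\ge0 .
\end{equation}
On any interval of length $\ell^{-8}+\delta_\ell$ there is a solution with values in a compact set of states that ends at $x$ or at $\one$, each with probability $\frac12$. Its initial value $\tilde x$ is continuous in $x$, and
\begin{equation}\label{gain}
\frac{\tilde x^j}{x^j}=\frac12+O(1/\ell)\quad\text{for all }j,\qquad\ln\frac{\tilde x^k}{\tilde x^l}\ge\ln\frac{x^k}{x^l}+\frac1{K\ell^4}.
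\end{equation}
\end{lem}

\begin{proof}
Let $s$ be the starting time, $\tau=\ell^{-8}$, and $\tilde W_v=(W^k_{s+\tau v}-W^k_s)/\sqrt\tau$ for $v\in[0,1]$. Let $q(w)=\frac12(1+\alpha\tanh w)$, with $\alpha\in(0,\frac12]$ chosen below. At time $s+\tau$ we start the lottery between $x$ and $\one$ with winning probability $q(\tilde W_1)$. Note that $\E q(\tilde W_1)=\frac12$.

It remains to solve \eqref{bsde} on $[s,s+\tau]$ with $\tilde z=0$. In the time variable $v$, put $\chi^i=\psi^i/x^i$, $\zeta^i=\sqrt\tau z^i/x^i$ and $d=c-c^\circ$. The equation becomes $d\chi^i=-F_i\,dv+\zeta^i\,d\tilde W$, where
\[
F_i=\tau\chi^i\bigl[(Hd)_i+r_i(\pi)-r_i(\pi^\circ)\bigr]+\sqrt\tau\,p_{ik}\sigma_k\pi^k\zeta^i,\qquad\pi=\Pi\Bigl(\frac{\sigma_k\zeta^k}{\sqrt\tau\chi^k}e_k\Bigr).
\]
By Lemma \ref{lot} and \eqref{reg}, the terminal value is $\chi^i_1=q(\tilde W_1)+O(\tau)$, and it is an $\alpha$-Lipschitz function of $\tilde W_1$.

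On the box $\chi\in[\frac18,1]^N$, $|\zeta|_\infty\le1$, the rates $c^j$ and their $\chi$-derivatives are $O(\ell^7)$, and $\sqrt\tau\pi$ has Lipschitz constant $O(1)$. So on this box $|F|\le K/\ell$, and $F$ is Lipschitz uniformly in $\ell$ and $\alpha$. Compose $F$ with the projection onto the box and solve the BSDE. We obtain
\[
\chi^i_v=\E[q(\tilde W_1)\mid\tilde W_v]+O(1/\ell),\qquad|\zeta|\le K\alpha .
\]
Fix $\alpha$, independently of $\ell$, so that $K\alpha\le1$. Since $\frac14\le q\le\frac34$, the projection is inactive. This gives the solution, its continuity in $x$, and the first part of \eqref{gain}. Also, by It\^o's isometry,
\begin{equation}\label{zeta}
\E\int_0^1\zeta^k_v\,dv=\E[\tilde W_1q(\tilde W_1)]+O(1/\ell)\ge1/K .
\end{equation}

Let $\Delta=\chi^k-\chi^l$. Since $\xi^k=\xi^l$,
\begin{align*}
F_k-F_l&=\tau g_1\hat d\,\Delta-\frac{\sqrt\tau g_1\sigma_1\pi^k}N(\zeta^k-\zeta^l)+\Sigma,\\
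\Sigma&=\sqrt\tau\gamma_1\sigma_1\pi^k\zeta^k+\tau h_1(\chi^kd_k-\chi^ld_l)+O(\tau).
\end{align*}
Here $d_k\ge-K$, and $d_l\le K$ because $u_l\ge0$ at $x$. Moreover $\pi^k\le\pi_+$, with equality when $\zeta^k\ge K\sqrt\tau$. Thus $\pi^k\zeta^k\ge\pi_+\zeta^k-K\sqrt\tau$, and
\[
\Sigma\ge\sqrt\tau\gamma_1\sigma_1\pi_+\zeta^k-K\tau .
\]
The process $\Delta$ solves a linear BSDE with source $\Sigma$, with coefficients of size $O(1/\ell)$, and with $\Delta_1=O(\tau)$. Its adjoint exponential $\Upsilon>0$ satisfies $\E|\Upsilon_v-1|\le K/\ell$. Using $|\zeta^k|\le1$ and \eqref{zeta}, we conclude that
\[
\Delta_0=\E\Bigl[\Upsilon_1\Delta_1+\int_0^1\Upsilon_v\Sigma_v\,dv\Bigr]\ge\frac{\sqrt\tau}K
\]
for large $\ell$. This is the second part of \eqref{gain}.
\end{proof}

\begin{lem}[One stage]\label{stage}
Let $\{k,l\}=\{1,2\}$ and let $\ell$ be large. There is a duration $T_\ell\le2/\ell$ such that, on any interval of that length, there is a continuous map $\mathcal S:\mathcal K_l(2\ell)\to\mathcal K_k(\ell)$ with the following property. For each $x\in\mathcal K_l(2\ell)$, a solution with values in a compact set of states leads from $\mathcal S(x)$ to $x$ with probability at most $2^{-\ell^6}$, and to $\one$ otherwise. It begins with a lottery that leads to $\one$ with probability at least $1-e^{-\ell}$.
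\end{lem}

\begin{proof}
Starting from $x$ and going backward in time, perform $\ell^6$ rounds. A round consists of waiting for the time $\ell^{-7}$ and then applying the tilted lottery with index $k$. In forward time, the solution stays at $\one$ after the first lost lottery.

We check \eqref{reg} by induction. At $x$, formula \eqref{Hinv} gives
\[
u_l=\frac{2\ell(1-g_la_l)}{h_l}+O(1)\ge\frac\ell K,\qquad u_j=-\frac{2\ell g_ja_l}{h_j}+O(1)\le-7\ln\ell\quad(j\ne l).
\]
By \eqref{wait}, waiting lowers each $u_j$ by at most $K\ell^{-7}$, raises each $e^{u_j}$ by at most $K\ell^{-7}$, and does not raise a nonnegative $u_j$. After waiting, $u_j\ge-7\ln\ell-K_0$ for all $j$, where $K_0$ depends only on $c^\circ$. By \eqref{gain} and \eqref{Hinv}, a tilted lottery changes $u_j$ by
\[
\frac{(g_ja-1)\ln2}{h_j}+O(1/\ell).
\]
By \eqref{out}, it therefore raises $u_1$ and $u_2$, and lowers every other $u_j$, by amounts between $1/K$ and $K$. Hence, after every move,
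\[
u_l\ge\ell/K,\qquad u_k\ge-7\ln\ell-K_0,\qquad u_j=-7\ln\ell+O(1)\quad(j\ge3),\qquad|u|_\infty\le K\ell^6 .
\]
The upper bound for $j\ge3$ follows by summing a geometric series for $e^{u_j}$. For large $\ell$ these bounds give $\hat u\ge\ell/K$, and then $\ell/K\le y_j=h_ju_j+g_j\hat u\le K\ell^6$ for every $j$. Thus \eqref{reg} holds before each tilted lottery.

Let $x'$ be the state after all the rounds. Since $y_k-y_l=h_1(u_k-u_l)$, waiting lowers this difference by at most $K\ell^{-7}$. So at $x'$, by \eqref{gain},
\[
y_k-y_l\ge-2\ell-2+\ell^6\bigl(K^{-1}\ell^{-4}-K\ell^{-7}\bigr)\ge2\ell .
\]
Also $y_l\ge0$, and $y_l-y_j=h_1u_l-h_ju_j+(g_1-g_j)\hat u\ge0$ for $j\ge3$.

Finally, apply the lottery between $x'$ and $\one$ with $q=e^\ell/(x')^k\le e^{-\ell}$. Its initial value $\mathcal S(x)$ has $k$th coordinate $e^\ell+O(1)$ and all other coordinates $1+o(1)$, so it lies in $\mathcal K_k(\ell)$. Every step is continuous in $x$. The total duration is $T_\ell=\ell^6(\ell^{-7}+\ell^{-8}+\delta_\ell)+\delta_\ell\le2/\ell$.
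\end{proof}

We now join infinitely many stages. The alternation between the two outliers is what makes the resulting solution regular.

\begin{lem}\label{bubble}
For all large $\ell$ and all $t_0\in[0,T-4/\ell]$, some state of $\mathcal K_1(\ell)$ is viable at $t_0$. The corresponding solution satisfies $\E\int_{t_0}^T|c_t|^m\,dt<\infty$ for all $m\ge1$.
\end{lem}

\begin{proof}
For $n\ge0$ let $\ell_n=2^n\ell$ and $t_{n+1}=t_n+T_{\ell_n}$, so that $t_n<T$. Let $k_n=1$ for even $n$ and $k_n=2$ for odd $n$, and put $\mathcal K^n=\mathcal K_{k_n}(\ell_n)$. Lemma \ref{stage} gives continuous maps $\mathcal S_n:\mathcal K^{n+1}\to\mathcal K^n$ for the intervals $[t_n,t_{n+1}]$. Any finite number of the closed conditions $x_n=\mathcal S_n(x_{n+1})$ can be met in the compact space $\prod_n\mathcal K^n$. So there is a sequence $(x_n)$ that meets them all.

Start from the first state of this sequence at time $t_0$ and run the stages in order, staying at $\one$ after the first lost lottery. Let $\Omega_n$ be the event that no lottery is lost before $t_n$. Then $\psi_{t_n}=x_n$ on $\Omega_n$, and $\mathbb P(\Omega_{n+1})\le2^{-\ell_n^6}$. Almost surely only finitely many moves are made. We thus obtain a solution on $[t_0,T]$ with $\psi_T=\one$.

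Fix $i$, let $Y=Y^i$ be as in \eqref{Y}, and put $m_n=\E[Y_{t_n};\Omega_n]$. The process $Y$ is a martingale up to each $t_n$, and also after absorption at $\one$. Hence $(m_n)$ is nonincreasing and
\[
\E Y_T\ge\E[Y_T;\Omega_n^c]=Y_{t_0}-m_n .
\]
Suppose that $k_n\ne i$, so that $x_n^i\le e$, and write $\delta=\delta_{\ell_n}$. If the first lottery of stage $n$ is played and lost, then $(Hc)_i\ge0$ gives
\[
Y_{t_n+\delta}\ge Y_{t_n}\,e^{-1-K\delta}\,G^i_{t_n,t_n+\delta}.
\]
Conditionally on $\mathcal G_{t_n}$, and uniformly on $\Omega_n$, the probability of losing tends to $1$ and $G^i_{t_n,t_n+\delta}$ tends to $1$ in probability. Therefore $m_n-m_{n+1}\ge m_n/4$ for all large $n$ with $k_n\ne i$. There are infinitely many such $n$, so $m_n\to0$. The positive supermartingale $Y$ thus has constant expectation and is a martingale.

In stage $n$ we have $|c|\le e^{K\ell_n}$ outside the intervals of Lemma \ref{lot}. On those intervals $|c|\le e^{K\ell_n^7}$, and their total length is at most $2\ell_n^6e^{-\ell_n^8}$. Together with the bound on $\mathbb P(\Omega_n)$, this proves the moment estimate.
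\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Assumption \ref{A} holds because $\xi^i\to\xi$. By \eqref{Hinv}, the inequality $g_1a>1$ is equivalent to
\[
\frac1N\sum_{j=3}^N\frac{\overline\gamma-g_j}h>1 .
\]
If $\overline\gamma>\kappa$, every summand equals $(\overline\gamma-g)/h>1$. If $\overline\gamma=\kappa$, the $j$th summand is $1+g/(h\sqrt j)$. In both cases the inequality holds for large $N$. For $j\ge3$ we have $0<g_ja\le ga$, and $ga\to g/\kappa<1$. So \eqref{out} holds for all large $N$. Fix such an $N$.

First let $f\in\mathcal D$ be a right-continuous step function with jumps at $0<s_1<\dots<s_n<T$. Put
\[
\alpha_j=\frac h{ga_1}\ln\frac{f(s_j-)}{f(s_j)}\ge0 .
\]
We construct a main branch backward from $\psi_T=\one$. It waits except on the intervals $[s_j,s_j+\delta_\ell]$. If its state at $s_j+\delta_\ell$ is $x$, use Lemma \ref{bubble} to choose $x'\in\mathcal K_1(\ell)$ viable at that time. On $[s_j,s_j+\delta_\ell]$, use the lottery that selects $x'$ with probability
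\[
q=(e^{\alpha_j}-1)\,x^1/(x')^1
\]
and selects $x$ otherwise. If $x'$ is selected, follow its regular solution up to $T$. This is a finite concatenation of regular solutions, so Lemma \ref{ver} gives a Nash equilibrium. Its consumption rates have all moments.

Let $\ell\to\infty$. By backward induction on $j$, the states $x$ converge and the probabilities $q$ tend to $0$. In the limit, the $j$th lottery multiplies the first coordinate by $e^{\alpha_j}$ and leaves the others unchanged. By \eqref{Hinv}, it lowers $u_i$ by $g_ia_1\alpha_j/h_i$ for $i\ge2$. The limiting rates on the main branch therefore satisfy
\[
\frac{c^i(s_j-)}{c^i(s_j+)}=\Bigl(\frac{f(s_j-)}{f(s_j)}\Bigr)^{\omega_i},\qquad\omega_i=\frac{g_ih}{h_ig},\qquad i\ge2 .
\]
Between the jumps, $(\ln c^i)'=c^i+\beta_i$. So $C^i_t$ is proportional to $f(t)^{\omega_i}e^{\beta_it}$. Hence $c^i$ is given by \eqref{cf} with $(f,\beta,\varepsilon^{1/\kappa})$ replaced by $(f^{\omega_i},\beta_i,1/c^{\circ,i}_T)$; call this function $c^{f,i}$. The lottery intervals contribute at most $n\delta_\ell e^{K\ell^7}\to0$ to $\int c^i\,dt$.

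We may thus choose $\ell=\ell(N)$ so that, with probability at least $1-1/N$,
\[
\pi\equiv\pi^\circ\qquad\text{and}\qquad\max_{i\ge2}\int_0^T|c^i_t-c^{f,i}_t|\,dt\le1/N .
\]
Since $\omega_\iota\to1$ in probability, Lemma \ref{port} gives \eqref{conv} with limit $(\pi^*,c^f)$.

For general $f\in\mathcal D$, choose step functions $f_n$ of the above kind with $f_n\to f$ in $L^1$ and $f_n(T)=f(T)$. The denominators in \eqref{cf} converge uniformly and are bounded away from zero, so $c^{f_n}\to c^f$ in $L^1$. A diagonal choice completes the proof.
\end{proof}

\section{Deterministic limits of Nash equilibria}

Consider Nash equilibria satisfying \eqref{conv}, and omit the superscript $N$. For the limit $(\pi,c)$, put $c_T=\varepsilon^{-1/\kappa}$ and
\[
C_t=c_t\exp\Bigl(-\int_0^tc_v\,dv\Bigr),\qquad f(t)=C_t\exp\Bigl(-\frac1\kappa\int_0^tr(\pi_v,\pi_v)\,dv\Bigr).
\]
Lemmas \ref{nec} and \ref{port} give $c^\iota_T=c^{\circ,\iota}_T\to c_T$. After passing to a subsequence, there is therefore a set $\mathcal T\subset(0,T]$ of full measure, containing $T$, such that $c^\iota_t\to c_t$ and $C^\iota_t\to C_t$ in probability for each $t\in\mathcal T$.

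Fix $s<t$ in $\mathcal T$. Let $Q_N=\prod_i(C^i_{s,t})^{1/N}$ and $\Lambda_N=1\wedge(C_{s,t}/Q_N)^g$. In the next two proofs, constants may depend on $s$, $t$ and the limit. The first lemma says that a small group of agents cannot push $Q_N$ below its typical factor $C_{s,t}$.

\begin{lem}\label{oneside}
We have $\E(\ln C_{s,t}-\ln Q_N)^+\to0$.
\end{lem}

\begin{proof}
The expectation is at most $\E Z_N$, where $Z_N=(\ln C_{s,t}-\ln C^\iota_{s,t})^+1_{\{Q_N\le C_{s,t}\}}$ tends to $0$ in probability. On $\{Q_N\le C_{s,t}\}$, Lemma \ref{nec} gives
\[
-h_i\ln C^i_{s,t}=\ln L^i_{s,t}-\ln G^i_{s,t}+g_i\ln Q_N\le K+\ln^+L^i_{s,t}+|\ln G^i_{s,t}| .
\]
By $\E L^i_{s,t}\le1$ and \eqref{mom}, the sequence $(Z_N)$ is bounded in $L^2$. So $\E Z_N\to0$.
\end{proof}

For a measurable function $x:[s,t]\to I$, let $\mathcal E^x$ be the value at $t$ of the stochastic exponential of $\int_s^\cdot\sigma^0(\gamma x_v-g\pi_v)\,dW^0_v$.

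\begin{lem}\label{euler}
We have $\E[\mathcal E^\pi\Lambda_N]\to f_{s,t}^\kappa$. For every measurable $x:[s,t]\to I$,
\begin{equation}\label{dev}
\limsup_{N\to\infty}\E[\mathcal E^x\Lambda_N]\le f_{s,t}^\kappa\exp\int_s^t\bigl(r(\pi_v,\pi_v)-r(x_v,\pi_v)\bigr)dv .
\end{equation}
\end{lem}

\begin{proof}
Let $R^{i,x}$ be the return process of agent $i$ under $x$. By \eqref{conv} and the It\^o isometries, $\ln R^\iota_{s,t}-\ln R^{\iota,\pi}_{s,t}\to0$ in $L^2$. Averaging over the independent idiosyncratic noises gives
\[
\ln\bar R_{s,t}\longrightarrow\Xi:=\int_s^t\bigl(\mu(\pi_v)+\lambda\ln(1-\pi_v)\bigr)dv+\sigma^0\int_s^t\pi_v\,dW^0_v\qquad\text{in }L^2 .
\]
Put $G^{i,x}=(R^{i,x}_{s,t})^\gamma e^{-g\Xi}$. These variables are bounded in $L^2$ and are conditionally independent given $W^0$. Computing their conditional means yields
\begin{equation}\label{lln}
\frac1N\sum_iG^{i,x}\longrightarrow\mathcal E^x\exp\int_s^tr(x_v,\pi_v)\,dv\qquad\text{in }L^1 .
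\end{equation}
Since $g>0$, we have $w^{-g'}\to w^{-g}$ uniformly in $w\ge C_{s,t}$ as $g'\to g$. Together with Lemma \ref{oneside}, this shows that
\begin{equation}\label{approx}
L^\iota_{s,t}\bigl(R^{\iota,x}_{s,t}/R^\iota_{s,t}\bigr)^{p_\iota}-C_{s,t}^{-\kappa}\,G^{\iota,x}\Lambda_N\longrightarrow0\qquad\text{in probability}.
\end{equation}
The first term is nonnegative and has expectation at most $1$, by Lemma \ref{nec}. The second is uniformly integrable, so the upper limit of its expectation is at most $1$. As $\Lambda_N$ is bounded and does not depend on $\iota$, \eqref{lln} now gives \eqref{dev}.

To obtain equality for $x=\pi$, we show that $L^\iota$ loses no mass in the limit. Let $\eta=h/(2\kappa)$, and define
\[
\Omega^i=\{c^i_s\le2c_s\}\cap\{g_ia\le1-\eta\},\qquad\tau_i=t\wedge\inf\Bigl\{v\ge s:A^i_v-A^i_s\ge1+\int_s^tc_w\,dw\Bigr\}.
\]
Since $g_\iota a\to g/\kappa=1-2\eta$, the probability of $\Omega^\iota\cap\{\tau_\iota=t\}$ tends to $1$. On $\Omega^i$, Lemma \ref{bound} gives $C^i_{s,v}\ge1/K$ for $s\le v\le\tau_i$. By \eqref{prod}, for such $v$,
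\[
L^i_{s,v}\le K\,G^i_{s,v}\prod_k\bigl(L^k_{s,v}/G^k_{s,v}\bigr)^{g_ia_k}.
\]
Now $(1+\eta)g_ia\le1-\eta^2$. H\"older's inequality, optional stopping and \eqref{mom} give
\[
\E\bigl[1_{\Omega^i}(L^i_{s,\tau})^{1+\eta}\bigr]\le K\qquad\text{for all stopping times }\tau\in[s,\tau_i].
\]
So the stopped local martingale is a true martingale, and $\E[1_{\Omega^i}L^i_{s,\tau_i}]=\mathbb P(\Omega^i)$. The variables $1_{\Omega^\iota}L^\iota_{s,\tau_\iota}$ are uniformly integrable, and their expectations tend to $1$. By \eqref{approx}, they differ from $C_{s,t}^{-\kappa}G^{\iota,\pi}\Lambda_N$ by a term that tends to $0$ in probability. Taking expectations and using \eqref{lln} gives $\E[\mathcal E^\pi\Lambda_N]\to f_{s,t}^\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{ver} with $\psi\equiv\one$ and Lemma \ref{port} show that $(\pi^*,c^*)$ is always a deterministic Nash limit. If $\overline\gamma\ge\kappa$, Theorem \ref{T1} supplies all the pairs $(\pi^*,c^f)$. It remains to show that there are no other limits.

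Let $(\pi,c)$ and $f$ be as above. Since $\Lambda_N\le1$, Lemma \ref{euler} gives $f_{s,t}\le1$. So $f$ is nonincreasing on $\mathcal T$. It is integrable because $C$ is, and hence it extends from $\mathcal T$ to an element of $\mathcal D$.

We next identify $\pi$. Let $x\in I$ be constant. H\"older's inequality under the measure $\mathcal E^\pi\,d\mathbb P$, with exponents $4$ and $4/3$, gives
\[
\bigl|\E[(\mathcal E^x-\mathcal E^\pi)\Lambda_N]\bigr|=\bigl|\E[(\mathcal E^x-\mathcal E^\pi)(1-\Lambda_N)]\bigr|\le K\sqrt{t-s}\,\bigl(\E[\mathcal E^\pi(1-\Lambda_N)]\bigr)^{3/4},
\]
with $K$ independent of $s$ and $t$. By Lemma \ref{euler},
\[
f_{s,t}^\kappa-K\sqrt{t-s}\,(1-f_{s,t}^\kappa)^{3/4}\le f_{s,t}^\kappa\exp\int_s^t\bigl(r(\pi_v,\pi_v)-r(x,\pi_v)\bigr)dv .
\]
A monotone function is differentiable almost everywhere. So for a.e.\ $s$, as $t\downarrow s$ in $\mathcal T$, we have $1-f_{s,t}^\kappa=O(t-s)$, and hence
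\[
\int_s^t\bigl(r(x,\pi_v)-r(\pi_v,\pi_v)\bigr)dv\le O\bigl((t-s)^{5/4}\bigr).
\]
Apply Lebesgue's differentiation theorem for every rational $x\in I$. It follows that, for a.e.\ $s$, the point $\pi_s$ maximizes $r(\cdot,\pi_s)$ over $I$. Thus $\Psi(\pi_s)(\pi^*-\pi_s)\le0$, which forces $\pi_s=\pi^*$.

Consequently $C_t=f(t)e^{\beta t}$ on $\mathcal T$. Since
\[
\exp\Bigl(-\int_0^tc_v\,dv\Bigr)=\int_t^TC_v\,dv+\varepsilon^{1/\kappa}C_T,
\]
we obtain $c=c^f$ almost everywhere.

Finally, suppose that $\overline\gamma<\kappa$. Then $\max_ig_ia\le\overline\gamma a$, and $\overline\gamma a\to\overline\gamma/\kappa<1$. By Lemma \ref{bound}, for large $N$ the consumption rates of all agents lie in $[1/K,K]$. So $\ln C^\iota_{s,t}$ is bounded, and $\ln Q_N\to\ln C_{s,t}$ in $L^1$. Hence $\Lambda_N\to1$ in probability, and Lemma \ref{euler} gives $f_{s,t}=1$ for all $s<t$ in $\mathcal T$. Therefore $f$ is constant and $c=c^*$.
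\end{proof}

\end{document}
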